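\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\wt}{\widetilde}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\E}{\mathbb{E}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\Att}{Att}
\allowdisplaybreaks

\title{The Quantum Query Complexity of Deep Transformers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a causal transformer with $L$ layers on a prompt of $n$ tokens. Its heads have dimension $d$, keys and values of norm at most $1$, and queries of norm at most $B$. How many quantum queries to the prompt are needed to run it, if each attention output may be off by $\epsilon$?

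We answer this up to a factor $n^{o(1)}$ for all $d\geq 2$ and $L\geq 2$, provided that $L$, $B$, $1/\epsilon$ and the number of heads are $n^{o(1)}$. The answer is an explicit function $\Gamma(n,d,B)$ that does not depend on the depth. For $B=\beta\ln n$, the classical complexity is $n^{\min\{2\beta,1\}+o(1)}$ in every dimension, whereas
\[
\Gamma=\begin{cases} n^{\min\{\beta,1/2\}+o(1)} & \text{if } d=o(\log n),\\ n^{2\beta/\sqrt3+o(1)} & \text{if } d=\omega(\log n) \text{ and } \beta\leq 3\sqrt3/8.\end{cases}
\]
In low dimension the whole network therefore admits a quadratic speedup, which we also achieve in running time. In high dimension the optimal speedup for $\beta\leq 1/2$ is a power of $\sqrt3$, and $n^{1-\Omega(1)}$ quantum queries suffice exactly when $\beta<1$.

The algorithm builds a small classical key-value cache for each layer by ordered quantum search. Its analysis rests on a packing inequality for softmax under a causal mask that is sharp in every dimension. The matching lower bound is unconditional and uses two layers with one head each.
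\end{abstract}

\section{Introduction}

Before a transformer~\cite{vsp17} produces its first token, it runs the prompt through all of its layers. This step, called prefill, is a major cost of long-context inference. Its basic operation is causal attention: for keys $k_1,\ldots,k_n$, values $v_1,\ldots,v_n$, a query vector $q$ and a position $i$,
\begin{align*}
\Att(q,i):=\frac{\sum_{j\leq i}e^{\ip{q}{k_j}}v_j}{\sum_{j\leq i}e^{\ip{q}{k_j}}}.
\end{align*}
We normalize so that $\|k_j\|,\|v_j\|\leq 1$ and $\|q\|\leq B$. The scale $B=\Theta(\log n)$ is of particular interest. It is where a single token can first dominate a row, where attention has a phase transition~\cite{clpr25}, and where almost-linear-time classical approximation breaks down~\cite{as23}.

Song, Xue, Zhang and Zhang~\cite{sxzz26} showed that a quantum computer can approximate attention without reading most of its input. For one unmasked head, they build a data structure in time $\sqrt n\cdot\poly(s_\lambda,d,1/\epsilon,\log n)$ that returns output rows on demand, where $s_\lambda$ is a statistical dimension. Their motivation is language model inference, but one head is a small part of that task. The keys of the second layer are not stored anywhere, since they are outputs of the first. Nesting one square-root search per layer costs $n^{L/2}$, which gains nothing already at $L=2$. This raises the question behind their work:
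\begin{center}
\emph{Can a quantum computer run an entire transformer in sublinear time,\\ and what is the best possible speedup?}
\end{center}

We determine the quantum query complexity of this task up to a factor $n^{o(1)}$. It is the same for every depth from $2$ to $n^{o(1)}$, with or without a causal mask, and the upper bound allows arbitrary maps between the attention layers. In low dimension the speedup is quadratic, and our algorithm is also optimal in time. In high dimension and for long prompts, the complexity is
\begin{align*}
e^{2B/\sqrt3}\ \text{ quantumly},\qquad\text{against}\qquad e^{2B}\ \text{ classically},
\end{align*}
so a quadratic speedup is impossible. A single formula covers these cases and all those between them. We know of no earlier matching bounds for the quantum evaluation of multi-layer softmax transformers.

\paragraph{Quantum Computation Model.} The network is known to the algorithm. The prompt $x\in\Sigma^n$ is accessed through the oracle $|j,z\rangle\mapsto|j,z\oplus x_j\rangle$, and \emph{query complexity} counts calls to it. Our query bounds need no other convention. For \emph{time complexity} we assume, as do~\cite{aw22,sxzz26}, a memory with classical writes and quantum reads. As in~\cite{sxzz26}, real arithmetic has unit cost.

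\section{Preliminary}

\paragraph{Notation.} All norms are Euclidean, $[n]=\{1,\ldots,n\}$, and $\mathbb S^{m-1}$ is the unit sphere of $\R^m$. Throughout, $d\geq 2$, $B\geq 1$ and $0<\epsilon\leq 1/100$. The notation $O^*(\cdot)$ hides a factor
\[
\poly(B,1/\epsilon)\cdot\exp(O(\log^{2/3}n)),
\]
with constants independent of $d$. In time bounds it also hides a polynomial in the dimensions of the keys and values. ``With high probability'' means with probability $1-n^{-c}$ for any desired constant $c$.

\paragraph{Transformers.} We restrict only the attention heads.

\begin{definition}[Transformer]\label{def:transformer}
A transformer with parameters $(n,d,B,L,H)$ starts from states $h_i^0$ that are arbitrary functions of $(x_i,i)$. In layer $\ell\in[L]$, each of $H$ heads maps $h_i^{\ell-1}$ to vectors $q_i,k_i\in\R^d$ and a vector $v_i$ of any dimension, always with $\|q_i\|\leq B$ and $\|k_i\|,\|v_i\|\leq 1$. The head outputs $\Att(q_i,i)$ at position $i$. The state $h_i^\ell$ is an arbitrary function of $h_i^{\ell-1}$ and the $H$ outputs at position $i$. All these \emph{token-wise maps} may depend on $i$.
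\end{definition}

This covers feed-forward blocks, residual connections, normalization and rotary embeddings. An unmasked head outputs $\Att(q_i,n)$ instead, and all our proofs apply to such heads as well.

\begin{definition}[Prefill and prediction]\label{def:run}
An \emph{$\epsilon$-run} is an execution in which each head output, computed from the current states, is replaced by a vector within distance $\epsilon$ of it. Its states are denoted $\wt h_i^\ell$. The \emph{prediction} problem asks for $\wt h_n^L$ in some $\epsilon$-run. The \emph{prefill} problem asks for a classical data structure that maps $(x_i,i)$ to $\wt h_i^L$ without further queries, where all $n$ answers come from one $\epsilon$-run.
\end{definition}

This is backward error, of the kind caused by rounding the head outputs. Lemma~\ref{lem:forward} converts it to forward error for Lipschitz networks. We prove upper bounds for prefill and lower bounds for the easier problem of prediction.

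\paragraph{Capacity.} The next quantity will turn out to measure how many keys one head can address separately.

\begin{definition}[Capacity and $\Gamma$]\label{def:gamma}
For independent uniform $u,u'\in\mathbb S^{m-1}$ and $b\geq 0$, let
\[
C_m(b):=1/\E[e^{b(\ip{u}{u'}-1)}].
\]
For $\theta,\varphi\in[0,\pi/2]$, let $b(\theta,\varphi):=B\sin\theta\sin\varphi$ and $g(\theta,\varphi):=b(\theta,\varphi)+B\cos\theta\,(1+\cos\varphi)$. Define
\begin{align*}
\Gamma=\Gamma(n,d,B):=\max_{\theta,\varphi}\sqrt{\min\{n,C_{d-1}(b(\theta,\varphi))\}\cdot\min\{n,e^{g(\theta,\varphi)}\}}.
\end{align*}
Let $\Gamma_\infty$ be the same maximum with $e^b$ in place of $C_{d-1}(b)$, and let $\mathcal C:=\min\{n,C_{d-1}(B)\}$.
\end{definition}

The function $C_m$ is nondecreasing, and $C_m(b+t)\leq e^{2t}C_m(b)$ for $t\geq0$. Jensen's inequality gives $1\leq C_m(b)\leq e^b$. Also $b\leq g=B(\cos(\theta-\varphi)+\cos\theta)\leq 2B$.

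\paragraph{Quantum Primitives.} We need two standard tools. The first part of the next lemma is Grover search applied to prefixes of doubling length, followed by bisection.

\begin{lemma}[\cite{g96,dh96}]\label{lem:search}
Given a predicate on a list of length $N$, one can find the first accepted position $p$ with $\sqrt p\cdot\poly\log(N/\delta)$ evaluations, or report that there is none with $\sqrt N\cdot\poly\log(N/\delta)$ evaluations. One can find the $R$ largest of $N$ numbers with $R\sqrt N\cdot\poly\log(N/\delta)$ evaluations. Each procedure fails with probability at most $\delta$ and uses polylogarithmic additional time per evaluation.
\end{lemma}

\begin{lemma}[Adversary bound~\cite{a02}]\label{lem:adversary}
Let $X,Y$ be disjoint sets of strings over a finite alphabet. Suppose a relation between them gives each string of $X$ at least $m$ partners and each string of $Y$ at least $m'$ partners. Suppose also that, for each string and each position, at most one partner differs from the string at that position. Then distinguishing $X$ from $Y$ with probability $2/3$ takes $\Omega(\sqrt{mm'})$ quantum queries.
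\end{lemma}

\section{Technical Overview}

We first explain the formula for $\Gamma$, then describe the algorithm and the inequality that makes it optimal.

\subsection{Hide Many Keys in a Background}

Fix a unit vector $u_0$ and give most tokens the background key $-u_0$. Hide among them $s$ keys $\cos\varphi\,u_0+\sin\varphi\,u_a$, where the unit vectors $u_1,\ldots,u_s$ are orthogonal to $u_0$. The query $B(\cos\theta\,u_0+\sin\theta\,u_a)$ separates the $a$-th hidden key from about $s=C_{d-1}(b)$ others. It also lifts that key above about $N=e^g$ background tokens. Two layers can then check that all $s$ keys occur among $N$ positions, a task that takes $\Omega(\sqrt{sN})$ quantum queries.

The angles express a conflict: norm spent on escaping the background is not available for separating the hidden keys. In high dimension the hardest compromise is $\cos\varphi=1/3$, which gives $\sqrt{sN}=e^{2B/\sqrt3}$. Most of our work goes into showing that no prompt, at any depth, is substantially harder.

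\subsection{Build the Cache via Ordered Search}

Consider one head. Appending dummy positions, we may assume $n=2^T$; this changes $\Gamma$ by a factor of at most $2$. Set
\begin{align}\label{eq:params}
\kappa:=100(T+1),\qquad \eta:=10^{-10}\epsilon^2,\qquad R:=\lceil 8(\kappa+3)/\eta\rceil.
\end{align}
For each \emph{level} $t\in\{0,\ldots,T\}$, cut $[n]$ into consecutive blocks of length $2^t$, and let $\pi_t(r)$ be a uniform position in the $r$-th block. The offsets are given by a random affine map $\mathbb F_2^T\to\mathbb F_2^t$, drawn independently for each level. They are thus pairwise independent within a level and computable in polylogarithmic time. We call $(t,\pi_t(r))$ a \emph{sampled pair}.

For a power of two $N$, the positions $\pi_t(N+1)<\cdots<\pi_t(2N)$ form a \emph{group}. We scan each group in order and keep a key if some query gives it noticeable weight against two competitors. One competitor is the set $S$ of positions already kept in the group. The other is $N$ copies of an estimate $\mu$ of the mean of the first $N2^t$ keys. That is, we keep $k$ if
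\begin{align}\label{eq:psi}
\Psi(q):=Ne^{\ip{q}{\mu-k}}+\sum_{l\in S}e^{\ip{q}{k_l-k}}
\end{align}
is at most about $R$ for some $\|q\|\leq B$. Quantum search jumps from one kept key to the next, so a group in which $s$ keys are kept costs about $\sqrt{(s+1)N}$ queries. The details are in Algorithm~\ref{alg:cache}.

\begin{algorithm}[!ht]
\caption{One copy of the cache for a causal attention head.}\label{alg:cache}
\begin{algorithmic}[1]
\Procedure{Preprocess}{$k_1,\ldots,k_n,v_1,\ldots,v_n$}
\State For $a=0,\ldots,T$, let $\mu_a$ be the average of $\lceil\kappa B^2\rceil$ uniform samples from $k_1,\ldots,k_{2^a}$
\For{$t=0$ to $T$}
\State Draw $\pi_t$ and store $(t,\pi_t(1))$ \Comment{Storing $(t,j)$ also stores $k_j$ and $v_j$}
\For{$N=1,2,4,\ldots$ with $2N\leq n/2^t$ and $N\leq Re^{2B}$}
\State $S\gets\emptyset$, $\mu\gets\mu_{t+\log_2N}$
\For{$j=\pi_t(N+1),\ldots,\pi_t(2N)$} \Comment{Executed with Lemma~\ref{lem:search}}
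\State If the test of Definition~\ref{def:tests} accepts $k_j$, add $j$ to $S$ and store $(t,j)$
\EndFor
\EndFor
\EndFor
\EndProcedure
\Procedure{Query}{$q,i$}
\State Give each pair $(t,j)$ the score $\sigma_{t,j}:=2^te^{\ip{q}{k_j}}$
\State $J\gets$ the (at most) $R$ stored pairs with $j\leq i$ of highest score, with ties broken by index
\For{each $\tau\in 2^{\mathbb Z}\cap[\eta e^{-B}/4,\,2ne^B]$}
\State $J_\tau\gets\{(t,j)\in J:\ \sigma_{t,j}>\tau/2,\text{ and }\sigma_{t,j}\leq\tau\text{ if }t\geq 1\}$
\State $Z_\tau\gets\sum_{(t,j)\in J_\tau}\sigma_{t,j}$, \quad $Y_\tau\gets\sum_{(t,j)\in J_\tau}\sigma_{t,j}v_j$
\EndFor
\State \Return $Y_\tau/Z_\tau$ for the largest $\tau$ with $Z_\tau\geq\tau/\eta$, or $0$ if there is none
\EndProcedure
\end{algorithmic}
\end{algorithm}

The cache is classical and \textsc{Query} does not read the prompt. Once the first $\ell$ layers have caches, a key of layer $\ell+1$ is therefore a known function of a single token. The costs of the layers add instead of multiplying.

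\subsection{Bound the Cache via Causal Packing}

Each kept key $k_j$ has a witness $q_j$ with $\sum_{l<j}e^{\ip{q_j}{k_l-k_j}}=O(R)$. We must bound the length of such a sequence. If $q_j=bk_j$ for unit vectors $k_j$, the terms form a positive definite kernel, and the bound $O(R\,C_m(b))$ in $\R^m$ is immediate. In general the witnesses are unrelated to the keys, and the mask hides all terms with $l>j$.

We write the exponent as a Gaussian term in the midpoints $(q_j+k_j)/2$, plus a nonnegative term, plus an antisymmetric term. Without the mask, the antisymmetric term would cancel between $(j,l)$ and $(l,j)$. With the mask, we localize until this term is $O(\log n)$. A martingale argument then finds two adjacent stretches of the sequence between which it nearly averages out. The loss is only $\poly(b+1)\exp(O(\log^{2/3}n))$, whatever the dimension (Theorem~\ref{thm:packing}).

\subsection{Main Result}

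\begin{theorem}[Informal version of Theorem~\ref{thm:main}]\label{thm:informal}
Let $L\geq 2$ and let $L,H,B,1/\epsilon\leq n^{o(1)}$. Over transformers with parameters $(n,d,B,L,H)$, the worst-case quantum query complexity of both prefill and prediction is
\[
\Gamma(n,d,B)\cdot n^{o(1)}.
\]
The classical query complexity of both is $\min\{n,e^{2B}\}\cdot n^{o(1)}$. If the token-wise maps take $n^{o(1)}$ time and $\mathcal C=n^{o(1)}$, then the quantum time complexity is also $\Gamma\cdot n^{o(1)}$.
\end{theorem}

Table~\ref{tab:exponents} evaluates the formula at the logarithmic scale. In general $\mathcal C\leq\Gamma\leq\sqrt{n\,\mathcal C}$. Hence $n^{1-\Omega(1)}$ queries suffice exactly when a head can address only $n^{1-\Omega(1)}$ keys. The head dimension, which has no effect on the classical exponent, decides the quantum one.

\begin{table}[!ht]
\centering
\begin{tabular}{|l|l|l|l|}
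\hline
Model & Depth & Dimension & Exponent of $n$\\ \hline
Classical & $L\geq 1$ & any & $\min\{2\beta,1\}$\\ \hline
Quantum & $L=1$ & any & $\min\{\beta,1/2\}$\\ \hline
Quantum & $L\geq 2$ & $o(\log n)$ & $\min\{\beta,1/2\}$\\ \hline
Quantum & $L\geq 2$ & $\omega(\log n)$ & $2\beta/\sqrt3$ for $\beta\leq 3\sqrt3/8\approx 0.65$\\
 & & & in $[3/4,1)$ for $3\sqrt3/8\leq\beta<1$, see Eq.~\eqref{eq:exponent}\\
 & & & $1$ for $\beta\geq 1$\\ \hline
\end{tabular}
\caption{Query complexity of prediction for $B=\beta\ln n$ (Theorem~\ref{thm:main} and Corollary~\ref{cor:exponents}).}\label{tab:exponents}
\end{table}

\section{Related Work}

\paragraph{Quantum Algorithms for Attention.} The closest work is~\cite{sxzz26}, from which we take the model of preprocessing followed by row queries, and the use of a median to amplify success. It gives a Frobenius-norm guarantee for one unmasked head under a hypothesis on the row sums. It proves no lower bound and leaves causal masks open. Its parameter $s_\lambda$ depends on the instance, so on particular inputs its bound can be smaller than our worst-case bound. Gao, Song, Yang and Zhang~\cite{gsyz23} and Li~\cite{l26} compute all rows of one head with cost scaling as $n^{3/2}$, the former under a sparsity assumption and the latter with a causal mask. Searching an implicit object through a small classical summary follows Apers and de~Wolf~\cite{aw22}. Our hard problem is a padded form of the surjectivity problem of Beame and Machmouchi~\cite{bm12}.

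\paragraph{Cache Compression and Token Sampling.} Liberty, Andoni and Kleiner~\cite{lak26} and Chen et al.~\cite{cfi26a} show that, in high dimension, the optimal cache size of one head scales as $e^{(1+o(1))B}$. Their constructions read every key. The cost of \emph{finding} a cache is a different quantity, with exponent $2/\sqrt3$ in place of $1$. Bounding the normalizer by Jensen's inequality at the mean key appears in~\cite{lak26}. Chen et al.~\cite{cfi26b} apply sensitivity sampling~\cite{ls10} to attention, and their space lower bound also combines a shared direction with a spherical code. Uniform token sampling is studied in~\cite{cfi26b,lc26}, and we include the classical bound only for comparison. Our keep rule is modeled on online row sampling~\cite{cmp16}, and matching weight classes with sampling levels is familiar from kernel density estimation~\cite{ckns20}.

\section{Conclusion}

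The quantum query complexity of a deep transformer is that of hiding a spherical code in a background, and two layers already attain it. Four limitations remain. (1) We obtain optimal running time at all depths in low dimension, and for one layer in high dimension. For deep networks in high dimension our time bound is $e^{1.66B}n^{o(1)}$. This beats the classical bound for $\beta\leq 0.6$, but it does not match $\Gamma$. (2) We do not determine the dependence on polynomially small $\epsilon$. Some restriction on $\epsilon$ is necessary, because a uniform head with accuracy $1/(4n)$ reveals the parity of a bit string. (3) The hard prompts use $O(\log n)$ bits per token, and we do not treat a vocabulary of constant size separately. (4) The bounds are worst-case. Measured values of $B$ in current models often exceed $40$~\cite{c26}. For such $B$ and $d=128$ we have $\Gamma=n$ at every practical length, so a query speedup there must exploit more than the norms and the dimension.

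\paragraph{Roadmap.} Section~\ref{sec:packing} proves the packing inequality. Section~\ref{sec:head} analyzes the cache of one head. Section~\ref{sec:lower} proves the lower bounds. Section~\ref{sec:together} composes the layers and evaluates $\Gamma$.

\section{A Packing Inequality for Causal Softmax}\label{sec:packing}

We first show that an antisymmetric form cannot be very negative on almost all backward pairs of a sequence. The proof is an energy increment argument.

\begin{lemma}\label{lem:order}
Let $A\geq 1$ and let $\omega$ be an antisymmetric bilinear form with $|\omega(y,y')|\leq A\|y\|\|y'\|$. For vectors $y_1,\ldots,y_s$ of norm at most $1$ and weights $p_j\geq 0$,
\begin{align*}
\sum_{l\leq j}p_jp_l\,e^{\omega(y_j,y_l)}\geq e^{-5A^{2/3}}\Big(\sum_jp_j\Big)^2.
\end{align*}
\end{lemma}

\begin{proof}
Assume $\sum_jp_j=1$. Divide $[0,1)$ into consecutive intervals of lengths $p_1,\ldots,p_s$, and let $y(\cdot)$ equal $y_j$ on the $j$-th one. The averages of $y(\cdot)$ over dyadic intervals form a martingale. Its increments are orthogonal, so their squared $L^2$ norms sum to at most $1$.

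Let $h:=\lceil A^{2/3}\rceil$. One of the first $h$ increments has squared norm at most $1/h$. Hence some dyadic interval has left and right halves of length at least $2^{-h}$ whose averages are $\bar y-\Delta$ and $\bar y+\Delta$, with $\|\bar y\|\leq 1$ and $\|\Delta\|\leq h^{-1/2}$. A point of the left half and a point of the right half have indices $l\leq j$. By Jensen's inequality on the product of the halves, the sum is at least
\[
4^{-h}e^{\omega(\bar y+\Delta,\bar y-\Delta)}=4^{-h}e^{2\omega(\Delta,\bar y)}\geq 4^{-h}e^{-2A/\sqrt h}.
\]
The claim follows from $A^{2/3}\leq h\leq 2A^{2/3}$.
\end{proof}

The capacity enters through a standard energy bound.

\begin{lemma}\label{lem:energy}
If $z_1,\ldots,z_s\in\R^m$ have norm at most $\sqrt b$, then
\[
\sum_{j,l}e^{-\|z_j-z_l\|^2/2}\geq\frac{s^2}{2(b+1)C_m(b)}.
\]
\end{lemma}

\begin{proof}
The kernel $e^{b(\ip{u}{u'}-1)}$ is positive semidefinite on $\mathbb S^{m-1}$. Its integral in $u'$ against the uniform measure $\nu_0$ equals $1/C_m(b)$ for every $u$. Expanding the nonnegative energy of $\nu-\nu_0$ shows that every probability measure $\nu$ has energy at least $1/C_m(b)$.

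Write $z_j=\rho_ju_j$ with $\rho_j=\|z_j\|$ and $\|u_j\|=1$. Split the indices into at most $b+1$ classes according to $\lfloor\rho_j\rfloor$. Within a class,
\[
\|z_j-z_l\|^2=(\rho_j-\rho_l)^2+2\rho_j\rho_l(1-\ip{u_j}{u_l})\leq 1+2b(1-\ip{u_j}{u_l}).
\]
So a class of size $s'$ contributes at least $e^{-1/2}s'^2/C_m(b)$. Summing over classes and applying Cauchy--Schwarz completes the proof.
\end{proof}

\begin{theorem}[Causal packing]\label{thm:packing}
Let $q_1,k_1,\ldots,q_s,k_s\in\R^m$ satisfy $\max_j\|q_j\|\cdot\max_j\|k_j\|\leq b$. If $\sum_{l\leq j}e^{\ip{q_j}{k_l-k_j}}\leq W$ for every $j$, then
\begin{align*}
s\leq W\cdot C_m(b)\cdot(b+1)^3\exp(O(\ln^{2/3}(2s))).
\end{align*}
\end{theorem}

\begin{proof}
Scale the queries and the keys by reciprocal factors so that all have norm at most $\sqrt b$. Let $z_j:=(q_j+k_j)/2$, as in Minty's parametrization of monotone operators~\cite{m62}. Define
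\[
M_{jl}:=\ip{q_j}{k_l-k_j},\qquad G_{jl}:=M_{jl}+\tfrac12\|z_j-z_l\|^2,\qquad p_j(w):=(2/\pi)^{m/4}e^{-\|z_j-w\|^2}.
\]
Since $\int_{\R^m}p_jp_l\,dw=e^{-\|z_j-z_l\|^2/2}$, the hypothesis gives
\begin{align}\label{eq:integral}
sW\geq\sum_{l\leq j}e^{M_{jl}}=\int\sum_{l\leq j}p_j(w)p_l(w)e^{G_{jl}}\,dw.
\end{align}

\emph{Step 1: localize the midpoints.} Let $r:=\sqrt{2\ln(2s)}$ and
\[
\Phi(w):=\max_j\sum_{l:\,\|z_l-z_j\|\leq r}p_l(w),\qquad \mathcal E:=\sum_{j,l}e^{-\|z_j-z_l\|^2/2}=\int\Big(\sum_jp_j\Big)^2dw.
\]
The diagonal terms show that $\mathcal E\geq s$, while pairs at distance more than $r$ contribute at most $s/2$. Therefore $\mathcal E/2\leq\int\Phi\sum_jp_j\,dw$. By Cauchy--Schwarz,
\begin{align}\label{eq:phi}
\int\Phi^2\,dw\geq\mathcal E/4.
\end{align}

\emph{Step 2: rewrite the exponent.} Fix $w$, and let $o$ be a point $z_j$ that attains $\Phi(w)$. Put $z_j':=z_j-o$ and $a_j:=2o-k_j$. Then $q_j=a_j+2z_j'$ and $k_l-k_j=a_j-a_l$, so
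\[
M_{jl}=\tfrac12\|a_j\|^2-\tfrac12\|a_l\|^2+\tfrac12\|k_l-k_j\|^2+2\ip{z_j'}{k_l-k_j}.
\]
We have $\frac12\|a_j\|^2\in[0,9b/2]$. Hence there is a set $I$ of indices with $\|z_j'\|\leq r$, on which $\frac12\|a_j\|^2$ varies by at most $1$, and whose weight is
\[
P:=\sum_{j\in I}p_j(w)\geq\frac{\Phi(w)}{5(b+1)}.
\]
For $j,l\in I$,
\begin{align}
G_{jl}+1&\geq\tfrac12\|k_l-k_j\|^2+2\ip{z_j'}{k_l-k_j}+\tfrac12\|z_j-z_l\|^2\label{eq:far}\\
&=\tfrac12\|k_l-k_j+z_j-z_l\|^2+\ip{z_j'+z_l'}{k_l-k_j}.\label{eq:near}
\end{align}

\emph{Step 3: localize the keys.} Let $A:=16r^2$. We claim that
\begin{align}\label{eq:pointwise}
\sum_{l\leq j}p_j(w)p_l(w)e^{G_{jl}}\geq e^{-1-5A^{2/3}}P^2/4.
\end{align}
Suppose first that, for every $j\in I$, the indices $l\in I$ with $\|k_l-k_j\|>4r$ have weight at least $P/2$. By symmetry, such pairs with $l<j$ have total product weight at least $P^2/4$. Eq.~\eqref{eq:far} gives $G_{jl}\geq-1$ for each of them, and the claim follows.

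Otherwise there are $j_0\in I$ and $I'\subseteq I$ of weight at least $P/2$ such that $k_j':=k_j-k_{j_0}$ has norm at most $4r$ for $j\in I'$. Let $c_j:=\ip{z_j'}{k_j'}$. For $j,l\in I'$, Eq.~\eqref{eq:near} gives
\[
G_{jl}+1\geq\ip{z_j'}{k_l'}-\ip{z_l'}{k_j'}+c_l-c_j=\omega(y_j,y_l),
\]
where
\begin{align*}
y_j&:=\frac12\Big(\frac{z_j'}{r},\frac{k_j'}{4r},\frac{c_j}{4r^2},1\Big),\\
\omega\big((z,k,c,t),(\hat z,\hat k,\hat c,\hat t)\big)&:=A\big(\ip{z}{\hat k}-\ip{\hat z}{k}+t\hat c-\hat tc\big).
\end{align*}
Here $\|y_j\|\leq 1$, and $\omega$ is antisymmetric with norm $A$. Lemma~\ref{lem:order} on $I'$ proves the claim.

\emph{Step 4: integrate.} Combining Eqs.~\eqref{eq:integral}, \eqref{eq:pointwise} and~\eqref{eq:phi} with Lemma~\ref{lem:energy},
\[
sW\geq\frac{e^{-1-5A^{2/3}}}{100(b+1)^2}\cdot\frac{\mathcal E}{4}\geq\frac{e^{-1-5A^{2/3}}\,s^2}{800(b+1)^3C_m(b)}.
\]
Since $A=32\ln(2s)$, the theorem follows.
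\end{proof}

\section{Quantum Data Structure for One Head}\label{sec:head}

We give two versions of the test in Algorithm~\ref{alg:cache}. The first is query-optimal in every dimension. The second is much faster to evaluate and is query-optimal in high dimension.

Fix a group, and choose a unit vector $u_0$ of which $\mu$ is a multiple. Partition $[0,\pi]$ into $O(B)$ intervals of length at most $1/B$. Two keys lie in the same \emph{slab} if their angles $\arccos\ip{k}{u_0}$ lie in the same interval.

\begin{definition}[Tests]\label{def:tests}
For a candidate key $k$, the \emph{full test} uses the function $\Psi$ of Eq.~\eqref{eq:psi}. The \emph{mean test} uses
\[
\Psi^{\rm mean}(q):=Ne^{\ip{q}{\mu-k}}+|S_k|\,e^{\ip{q}{\nu_k-k}},
\]
where $S_k\subseteq S$ indexes the kept keys in the slab of $k$ and $\nu_k$ is their mean. The second term is $0$ if $S_k$ is empty. Each test deterministically finds a point of the ball $\|q\|\leq B$ that minimizes the logarithm of its function up to an additive $1$. It accepts if the function is at most $3R$ there. That point is the \emph{witness} of $k$.
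\end{definition}

Both logarithms are convex and $2$-Lipschitz, so $\lceil 4B^2\rceil$ steps of projected gradient descent suffice~\cite[Theorem~3.2]{b15}. The full test thus takes $O^*(|S|+1)$ time. The mean test takes $O^*(1)$ time if we maintain a count and a sum for each slab. Jensen's inequality gives $\Psi^{\rm mean}\leq\Psi$, and the skipped groups have $\Psi\geq Ne^{-2B}>R$. Therefore, with either test,
\begin{align}\label{eq:keep}
\text{a position of any group is stored whenever }\Psi(q)\leq R\text{ for some }\|q\|\leq B.
\end{align}

\begin{lemma}[Accuracy]\label{lem:accuracy}
Fix $i\in[n]$ and $q$ with $\|q\|\leq B$. With either test, Algorithm~\ref{alg:cache} satisfies $\|\textsc{Query}(q,i)-\Att(q,i)\|\leq\epsilon/10$ with probability at least $0.96$.
\end{lemma}

\begin{proof}
We consider only positions $j\leq i$. Let $a_j:=e^{\ip{q}{k_j}}$, $Z:=\sum_ja_j$ and $Y:=\sum_ja_jv_j$.

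\emph{Pairs of high score are stored.} By Chebyshev's inequality, except with probability $0.01$, every $\mu_a$ is within $1/B$ of the mean that it estimates. The sampled pairs of each level have expected total score $Z$. By Markov's inequality, except with probability $0.01$, all sampled pairs together have score at most $\kappa Z$. Call the intersection of these two events $\mathcal G$.

On $\mathcal G$, let $(t,j)$ be a sampled pair with $\sigma_{t,j}>\eta Z/8$. If $j=\pi_t(1)$, it is stored. Otherwise $j$ lies in a group of some size $N$, and $i\geq j>N2^t$. Jensen's inequality on the first $N2^t$ keys gives $Z\geq N2^te^{\ip{q}{\mu}-1}$. So at position $j$,
\[
\Psi(q)=\frac{N2^te^{\ip{q}{\mu}}+\sum_{l\in S}\sigma_{t,l}}{\sigma_{t,j}}\leq\frac{(3+\kappa)Z}{\eta Z/8}\leq R,
\]
and the pair is stored by~\eqref{eq:keep}. There are at most $8\kappa/\eta\leq R$ such pairs, so all of them belong to $J$.

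Define $Z_\tau^\circ,Y_\tau^\circ$ like $Z_\tau,Y_\tau$, but from all sampled pairs in place of $J$. On $\mathcal G$, the two versions agree for every $\tau>\eta Z/4$.

\emph{The ideal sums concentrate.} Fix $\tau$. A position with $a_j>\tau/(2n)$ meets the score condition of $J_\tau$ at exactly one level $t(j)$, where it is sampled with probability $2^{-t(j)}$. The other positions meet it at no level and have total weight at most $\tau/2$. Hence
\[
Z-\tau/2\leq\E Z_\tau^\circ\leq Z,\qquad\|\E Y_\tau^\circ-Y\|\leq\tau/2.
\]
Level $0$ is deterministic. At the other levels, the contributions of distinct blocks are pairwise independent, and each block contributes at most one term. Thus both $\operatorname{Var}(Z_\tau^\circ)$ and $\E\|Y_\tau^\circ-\E Y_\tau^\circ\|^2$ are at most
\[
\sum_{j:\,t(j)\geq1}2^{t(j)}a_j^2\leq\tau Z.
\]
The interval $(\eta Z/4,256\eta Z]$ contains ten powers of two. For each, the bias is at most $\epsilon Z/40$. By Chebyshev's inequality, except with probability $20\cdot256\eta\cdot(40/\epsilon)^2<0.01$, all ten satisfy
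\begin{align}\label{eq:concentration}
|Z_\tau^\circ-Z|\leq\epsilon Z/20\quad\text{and}\quad\|Y_\tau^\circ-Y\|\leq\epsilon Z/20.
\end{align}

\emph{A good threshold is selected.} By Markov's inequality, some power of two $\tau>256\eta Z$ has $Z_\tau^\circ\geq\tau/\eta$ with probability at most $\sum_\tau\eta Z/\tau<0.01$. Exclude this event, and assume $\mathcal G$ and~\eqref{eq:concentration}. The power of two in $(\eta Z/4,\eta Z/2]$ is among those tried, and it has $Z_\tau\geq Z/2\geq\tau/\eta$. So the selected $\tau$ is one of the ten. Since $\|Y_\tau/Z_\tau\|\leq1$,
\[
\Big\|\frac{Y_\tau}{Z_\tau}-\frac YZ\Big\|\leq\frac{\|Y_\tau-Y\|+|Z_\tau-Z|}{Z}\leq\frac{\epsilon}{10}.\qedhere
\]
\end{proof}

The next lemma bounds the size of a group and the number of keys kept in it by the \emph{same} pair of angles. It holds for every outcome of the sampling.

\begin{lemma}[Size]\label{lem:size}
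Suppose that a group of size $N$ is scanned with the full test and that $s$ keys are kept. Then there are $\theta,\varphi\in[0,\pi/2]$ such that
\[
N\leq 3Re^{g(\theta,\varphi)}\quad\text{and}\quad s+1=O^*(C_{d-1}(b(\theta,\varphi))).
\]
With the mean test, the same holds with $e^b$ in place of $C_{d-1}(b)$.
\end{lemma}

\begin{proof}
Scanned groups have $N\leq Re^{2B}$, so $\theta=\varphi=0$ works if $s=O(B^3)$. We may therefore assume that some slab contains at least $16B^2$ kept keys.

Let the superscript $\perp$ denote projection onto $u_0^\perp\cong\R^{d-1}$. For a kept key $k_j$ with witness $q_j$, define $\theta_j,\varphi_j\in[0,\pi]$ by $\ip{q_j}{u_0}=B\cos\theta_j$ and $\ip{k_j}{u_0}=\cos\varphi_j$. Then $\|q_j^\perp\|\leq B\sin\theta_j$ and $\|k_j^\perp\|\leq\sin\varphi_j$. Let $b_j,g_j$ be the values of $b,g$ at these angles after reflecting each into $[0,\pi/2]$. Because $\mu^\perp=0$ and $\|\mu\|\leq1$,
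\[
\ip{q_j}{k_j-\mu}\leq B\sin\theta_j\sin\varphi_j+B|\cos\theta_j|(1+|\cos\varphi_j|)=g_j.
\]
The first term of either test now gives $N\leq 3Re^{g_j}$ for every kept $j$. It remains to bound $s$ in terms of $b_j$ for one kept $j$.

\emph{Full test.} Classify the kept keys by the intervals that contain $\theta_j$ and $\varphi_j$. Some class has $s'=\Omega(s/B^2)$ members; let $j_0$ be one of them. For $j,l$ in this class, the $u_0$-components contribute at most $1$ in absolute value to $\ip{q_j}{k_l-k_j}$. Summing within the class, we get
\[
\sum_{l\leq j}e^{\ip{q_j^\perp}{k_l^\perp-k_j^\perp}}\leq 3eR+1
\]
for every member $j$. Moreover, within the class,
\[
\max_j\|q_j^\perp\|\cdot\max_j\|k_j^\perp\|\leq B(\sin\theta_{j_0}+1/B)(\sin\varphi_{j_0}+1/B)\leq b_{j_0}+3.
\]
Theorem~\ref{thm:packing} and $s'\leq n$ give $s=O^*(C_{d-1}(b_{j_0}+3))=O^*(C_{d-1}(b_{j_0}))$.

\emph{Mean test.} Relabel the keys of the fullest slab as $k_1,\ldots,k_{s'}$ in order, so $s'=\Omega(s/B)$ and $s'\geq16B^2$. Let $\nu_j$ be the mean of the first $j$ of them, and let $\rho:=\max_j\|k_j^\perp\|$. The update formula for the sample variance gives
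\[
\sum_{j=2}^{s'}\frac{j-1}{j}\|k_j^\perp-\nu_{j-1}^\perp\|^2=\sum_{j=1}^{s'}\|k_j^\perp-\nu_{s'}^\perp\|^2\leq s'\rho^2.
\]
At least $(1-\frac1{4B})s'$ indices satisfy $j>s'/(4B)$, and each of them has $\frac{j-1}{j}\geq1-\frac1{4B}$. One of them therefore satisfies
\[
\|k_j^\perp-\nu_{j-1}^\perp\|\leq\frac{\rho}{1-1/(4B)}\leq\rho+\frac1B\leq\sin\varphi_j+\frac2B.
\]
The $u_0$-components of $k_j$ and $\nu_{j-1}$ differ by at most $1/B$, so $\ip{q_j}{k_j-\nu_{j-1}}\leq b_j+3$. The second term of the mean test gives $j-1\leq 3Re^{b_j+3}$. Since $s=O(B^2j)$, we conclude that $s=O^*(e^{b_j})$.
\end{proof}

\begin{theorem}\label{thm:head}
Suppose an oracle returns $(k_j,v_j)$ in time $\mathcal T\geq1$. A quantum algorithm builds a classical cache that defines a deterministic function $\wt\Att(q,i)$. For each fixed $i$ and $\|q\|\leq B$, we have $\|\wt\Att(q,i)-\Att(q,i)\|\leq\epsilon$ with high probability. With high probability the costs, up to $O^*(1)$ factors, are as follows.
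\begin{center}
\begin{tabular}{|l|c|c|c|c|}
\hline
Test & Oracle calls & Preprocessing time & Stored pairs & Time to evaluate $\wt\Att$\\ \hline
full & $\Gamma$ & $\Gamma(\mathcal C+\mathcal T)$ & $\mathcal C$ & $\sqrt{\mathcal C}$\\ \hline
mean & $\Gamma_\infty$ & $\Gamma_\infty\mathcal T$ & $e^B$ & $e^{B/2}$\\ \hline
\end{tabular}
\end{center}
Evaluation makes no oracle calls. A classical algorithm builds the same cache with $O^*(\min\{n,e^{2B}\})$ oracle calls.
\end{theorem}

\begin{proof}
Build an odd number $O(\log n)$ of independent copies of Algorithm~\ref{alg:cache}. Let $\wt\Att(q,i)$ be the answer whose median distance to all the answers is smallest, with ties broken by index. By Lemma~\ref{lem:accuracy} and Hoeffding's inequality, with high probability a majority of the answers are within $\epsilon/10$ of $\Att(q,i)$. Each of these has median distance at most $\epsilon/5$. The selected answer is then within $\epsilon/5$ of a majority of the answers, and hence of an accurate one. This proves the error bound.

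The means $\mu_a$ and the pairs $(t,\pi_t(1))$ cost $O^*(1)$ calls. Within a group, the test is a fixed deterministic predicate between consecutive acceptances. We find the next accepted position by Lemma~\ref{lem:search}, with $\delta$ so small that all searches succeed with high probability. If $s$ keys are kept, the $s+1$ gaps sum to at most $N$. By Cauchy--Schwarz, the scan takes $O^*(\sqrt{(s+1)N})$ tests.

Since $s\leq N\leq n$, Lemma~\ref{lem:size} bounds this by $O^*(\Gamma)$ for the full test and by $O^*(\Gamma_\infty)$ for the mean test. It also gives $s=O^*(\mathcal C)$ and $s=O^*(e^B)$, respectively. Each copy has $O(\log^2n)$ groups, and the test times were given after Definition~\ref{def:tests}. This proves the first three cost columns. To evaluate $\wt\Att$, find $J$ in each copy by Lemma~\ref{lem:search}; the remaining work takes $O^*(1)$ time.

Finally, every scanned group has at most $\min\{n,Re^{2B}\}$ positions, and a classical algorithm can read them all.
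\end{proof}

\section{Lower Bounds}\label{sec:lower}

We begin with a converse to Theorem~\ref{thm:packing}.

\begin{lemma}\label{lem:code}
If $s=1$ or $s\leq C_m(b)/128$, there are $u_1,\ldots,u_s\in\mathbb S^{m-1}$ such that $\sum_{a'\neq a}e^{b(\ip{u_a}{u_{a'}}-1)}\leq1/32$ for every $a$.
\end{lemma}

\begin{proof}
The case $s=1$ is trivial. Otherwise draw $2s$ independent uniform points. For each point, the sum over the others has expectation at most $2s/C_m(b)\leq1/64$, so it exceeds $1/32$ with probability at most $1/2$. In some outcome at least $s$ points satisfy the bound, and we keep $s$ of them.
\end{proof}

\begin{theorem}\label{thm:lower}
For all $n$, $d\geq2$ and $B\geq1$, the following hold for $\epsilon=1/100$ and success probability $2/3$.
\begin{enumerate}
\item Prediction takes $\Omega(\Gamma)$ quantum queries for some two-layer transformer with one head per layer. Prefill takes $\Omega(\Gamma)$ quantum queries already for its first layer.
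\item For some one-layer transformer with one head, prediction takes $\Omega(\min\{n,e^{2B}\})$ classical queries and $\Omega(\min\{\sqrt n,e^B\})$ quantum queries.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\theta,\varphi$ attain $\Gamma$, write $b,g$ for the corresponding values, and set
\[
N:=\lfloor\min\{n,e^g\}/64\rfloor,\qquad s:=\max\{1,\lfloor\min\{n,C_{d-1}(b)\}/128\rfloor\}.
\]
Recall that $C_{d-1}(b)\leq e^b\leq e^g$. If $N<2$, then $\Gamma=O(1)$ and the first part is trivial. Otherwise $2s\leq N$ and $\sqrt{sN}=\Omega(\Gamma)$.

\emph{The query problem.} Let $X$ consist of the strings $w\in(\{\bot\}\cup[s])^N$ in which every label $a\in[s]$ occurs exactly once. Let $Y$ consist of those in which one label is missing and every other label occurs exactly once. Relate two strings if one arises from the other by replacing a label with $\bot$. Strings of $X$ have $s$ partners, and strings of $Y$ have $N-s+1$. A string and a position determine at most one partner. By Lemma~\ref{lem:adversary}, distinguishing $X$ from $Y$ takes $\Omega(\sqrt{sN})$ quantum queries.

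\emph{The prompt.} Introduce reference symbols $\mathsf r_a$ and probe symbols $\mathsf p_a$ for $a\in[s]$. Take the string
\[
\mathsf r_1\cdots\mathsf r_s\ w_1\cdots w_N\ \mathsf p_1\cdots\mathsf p_s,
\]
repeat each entry $m:=\lfloor n/(N+2s)\rfloor$ times, and pad at the front with $\bot$ to length $n$. A query to this prompt costs $O(1)$ queries to $w$. Since $n\leq2m(N+2s)\leq4mN$,
\begin{align}\label{eq:background}
ne^{-2B}\leq ne^{-g}\leq m/16.
\end{align}

\emph{The first layer.} Fix a unit vector $u_0\in\R^d$, and take $u_1,\ldots,u_s\in u_0^\perp$ from Lemma~\ref{lem:code}. The symbols $a$ and $\mathsf r_a$ have key $\cos\varphi\,u_0+\sin\varphi\,u_a$, and all other symbols have key $-u_0$. Labels have value $1$, and all other symbols have value $0$. The probe $\mathsf p_a$ has query $B(\cos\theta\,u_0+\sin\theta\,u_a)$, and all other symbols have query $0$.

A copy of $\mathsf p_a$ sees all references and labels. Rescale its attention weights so that each copy of $a$ or $\mathsf r_a$ has weight $1$. The other labels and references have total weight at most $2m/32$. Each key $-u_0$ has weight $e^{-g}$, so by~\eqref{eq:background} these keys contribute at most $m/16$. The head output is therefore at least $m/(2m+m/8)=8/17$ if $a$ occurs in $w$, and at most $1/8$ otherwise. At every position the output is nonnegative.

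Let $y_i$ be the output at position $i$ in an $\epsilon$-run, and let $\chi_i\in\{0,1\}$ indicate a probe. The next state is
\[
f_i:=\min\{1,\max\{0,\,5\chi_i-1-10y_i\}\}.
\]
By the bounds above, $f_i=1$ at the probes of a missing label, and $f_i=0$ elsewhere. The probes and their positions are known in advance, so prefill of this layer distinguishes $X$ from $Y$.

\emph{The second layer.} Use query $Bu_0$, key $(2f_i-1)u_0$ and value $f_i$, and let the final state be the head output. At position $n$ the exact head output is $0$ if $w\in X$. If $w\in Y$, it is at least $m/(m+ne^{-2B})\geq16/17$. So prediction distinguishes $X$ from $Y$, which proves the first part.

For the second part, let $N:=\lfloor\min\{n,e^{2B}\}/64\rfloor$, which we may assume is positive. Repeat each of $N$ input bits $\lfloor n/N\rfloor$ times, pad with zeros, and apply only the second layer. The same estimate shows that prediction computes the OR of the bits. This takes $\Omega(N)$ classical queries and, by Lemma~\ref{lem:adversary}, $\Omega(\sqrt N)$ quantum queries.
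\end{proof}

The hard network uses only an embedding table, affine maps and two ReLU units per token. The exact run is itself an $\epsilon$-run, so the bounds also hold for approximating the exact final output within $1/3$.

\section{Put Things Together}\label{sec:together}

\begin{theorem}[Formal version of Theorem~\ref{thm:informal}]\label{thm:main}
Let $d\geq2$, $B\geq1$, $0<\epsilon\leq1/100$ and $L,H\leq\poly(n)$.
\begin{enumerate}
\item For every transformer with these parameters, prefill can be solved with high probability using $LH\cdot O^*(\Gamma)$ quantum queries, or $LH\cdot O^*(\min\{n,e^{2B}\})$ classical queries.
\item In the worst case, prediction takes $\Omega(\Gamma)$ quantum queries if $L\geq2$, and $\Omega(\min\{n,e^{2B}\})$ classical queries if $L\geq1$.
\item If $L=1$, the worst-case quantum query complexity of prediction is $\Omega(\min\{\sqrt n,e^B\})$ and at most $H\cdot O^*(\min\{\sqrt n,e^B\})$.
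\item Suppose that $L,H,B,1/\epsilon$, all dimensions, and the time of the token-wise maps are $n^{o(1)}$. Then prefill can be solved in quantum time
\[
\Gamma\,\mathcal C\,n^{o(1)},\qquad\text{and also in time}\qquad\Gamma_\infty e^{B/2}n^{o(1)}.
\]
Each state $\wt h_i^L$ then takes time $\sqrt{\mathcal C}\,n^{o(1)}$ or $e^{B/2}n^{o(1)}$, respectively. For $L=1$, the second prefill bound improves to $\Gamma_\infty n^{o(1)}$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Part 1.} Set $\wt h_j^0:=h_j^0$ and build the caches one layer at a time. Suppose that the caches of the layers before $\ell$ make $\wt h_j^{\ell-1}$ a known deterministic function of $(x_j,j)$. For each head of layer $\ell$, the oracle $j\mapsto(k_j,v_j)$ then costs two queries: one to read $x_j$ and one to erase it. Apply Theorem~\ref{thm:head} with the full test and fresh randomness. Define $\wt h_j^\ell$ by using $\wt\Att(q_j,j)$ as the head output. This is again a known deterministic function of $(x_j,j)$.

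Conditioned on the earlier caches, the keys, values and all $n$ queries of layer $\ell$ are fixed before its randomness is drawn. A union bound over the $nLH$ head outputs shows that, with high probability, the states form an $\epsilon$-run. The query costs of the $LH$ heads add. The classical case is the same.

\emph{Part 2.} This is Theorem~\ref{thm:lower}, with additional layers and heads left idle.

\emph{Part 3.} The lower bound is in Theorem~\ref{thm:lower}. For the upper bound, read $x_n$ to learn the query $q_n$ of each head. Projecting the keys onto a plane that contains $q_n$ does not change $\Att(q_n,n)$. Now apply Theorem~\ref{thm:head} with $d=2$. Since $C_1(b)\leq2$, we have $\Gamma(n,2,B)\leq\sqrt{2\min\{n,e^{2B}\}}$.

\emph{Part 4.} The oracle of layer $\ell$ evaluates $\wt\Att$ on $(\ell-1)H$ earlier caches. Each evaluation is a bounded-error computation of a deterministic function. We reduce its error to a sufficiently small inverse polynomial, run it coherently, copy the answer and uncompute. The errors add over the polynomially many calls, so the algorithm behaves as with exact oracles with high probability. By Theorem~\ref{thm:head}, the oracle time is $\mathcal T=\sqrt{\mathcal C}\,n^{o(1)}$ with the full test, $\mathcal T=e^{B/2}n^{o(1)}$ with the mean test, and $\mathcal T=n^{o(1)}$ in the first layer. Substituting into that theorem gives the stated bounds.
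\end{proof}

We now evaluate $\Gamma$.

\begin{corollary}\label{cor:exponents}
We always have $\mathcal C\leq\Gamma\leq\sqrt{n\,\mathcal C}$ and $\Gamma\leq\Gamma_\infty\leq e^{2B/\sqrt3}$. Moreover:
\begin{enumerate}
\item If $d\log(2+B/d)=o(\log n)$, then $\mathcal C=n^{o(1)}$ and $\Gamma=\min\{\sqrt n,e^B\}\cdot n^{o(1)}$. This includes $d=o(\log n)$ with $B=O(\log n)$, and constant $d$ with $B=n^{o(1)}$.
\item If $d=\omega(\log n)$ and $B=\beta\ln n$ for a constant $\beta>0$, then $\Gamma$ and $\Gamma_\infty$ are both $n^{\gamma(\beta)+o(1)}$, where
\begin{align}\label{eq:exponent}
\gamma(\beta):=\frac12\max_{\theta,\varphi}\Big(\min\{1,\beta\sin\theta\sin\varphi\}+\min\{1,\beta(\cos(\theta-\varphi)+\cos\theta)\}\Big).
\end{align}
We have $\gamma(\beta)=2\beta/\sqrt3$ for $\beta\leq3\sqrt3/8$, and $\gamma(\beta)<1$ if and only if $\beta<1$.
\end{enumerate}
\end{corollary}

\begin{proof}
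Taking $\theta=\varphi=\pi/2$ gives $\Gamma\geq\mathcal C$. The inequalities $\Gamma\leq\sqrt{n\,\mathcal C}$ and $\Gamma\leq\Gamma_\infty$ follow from $b\leq B$ and $C_{d-1}(b)\leq e^b$. With $c:=\cos\varphi$, Cauchy--Schwarz gives
\begin{align}\label{eq:sqrt3}
\frac{b+g}{B}=2\sin\theta\sin\varphi+(1+c)\cos\theta\leq\sqrt{4(1-c^2)+(1+c)^2}=\sqrt{\frac{16}{3}-3\Big(c-\frac13\Big)^2}\leq\frac4{\sqrt3}.
\end{align}
Hence $\Gamma_\infty\leq e^{2B/\sqrt3}$.

\emph{Low dimension.} The sphere $\mathbb S^{m-1}$ can be partitioned into at most $(1+2/\rho)^m$ sets of diameter at most $2\rho$. Two independent uniform points lie in the same set with probability at least $(1+2/\rho)^{-m}$. Since $1-\ip{u}{u'}=\|u-u'\|^2/2$, the choice $\rho=\sqrt{m/B}$ gives
\[
C_m(B)\leq e^{2m}\big(1+2\sqrt{B/m}\big)^m.
\]
For $m=d-1$ this is $n^{o(1)}$. The formula for $\Gamma$ follows because $\max g=2B$.

\emph{High dimension.} For $u,u'\in\mathbb S^{m-1}$ independent and uniform, the odd moments of $\ip{u}{u'}$ vanish, and its even moments are at most those of a Gaussian of variance $1/m$. Therefore $e^{b-b^2/(2m)}\leq C_m(b)\leq e^b$. Since $B^2/d=o(\log n)$, we get $\Gamma=\Gamma_\infty n^{-o(1)}$, and $\Gamma_\infty=n^{\gamma(\beta)}$ by definition.

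Equality holds in~\eqref{eq:sqrt3} at $\cos\varphi=1/3$ and $\cos\theta=1/\sqrt3$, where $b=4B/(3\sqrt3)$ and $g=8B/(3\sqrt3)$. For $\beta\leq3\sqrt3/8$ both are at most $\ln n$, so $\gamma(\beta)=2\beta/\sqrt3$. Finally, $\min\{1,\beta\}\leq\gamma(\beta)\leq(1+\min\{1,\beta\})/2$, which proves the last claim.
\end{proof}

It remains to relate $\epsilon$-runs to the exact output.

\begin{lemma}[Forward error]\label{lem:forward}
Suppose that the states are Euclidean vectors and that all token-wise maps after the embedding are $\Lambda$-Lipschitz in each argument, with $\Lambda\geq1$. Then every $\epsilon$-run satisfies $\max_i\|\wt h_i^L-h_i^L\|\leq(7HB\Lambda^2)^L\epsilon$.
\end{lemma}

\begin{proof}
If all queries, keys and values move by at most $\Delta$, every logit moves by at most $(B+1)\Delta$. Softmax is $2$-Lipschitz from $\ell_\infty$ to $\ell_1$, so the head output moves by at most $(2B+3)\Delta\leq5B\Delta$. Let $\Delta_\ell:=\max_i\|\wt h_i^\ell-h_i^\ell\|$. Then $\Delta_0=0$ and
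\[
\Delta_\ell\leq\Lambda\Delta_{\ell-1}+H\Lambda(5B\Lambda\Delta_{\ell-1}+\epsilon)\leq6HB\Lambda^2\Delta_{\ell-1}+H\Lambda\epsilon.
\]
The bound follows by induction.
\end{proof}

In particular, suppose that $B,H,\Lambda$ are polylogarithmic in $n$ and $L=o(\log n/\log\log n)$. Then $\Gamma\cdot n^{o(1)}$ quantum queries suffice to build a data structure that returns every exact output $h_i^L$ within any prescribed error $n^{-o(1)}$. By Theorem~\ref{thm:lower}, $\Omega(\Gamma)$ queries are needed already for one output of a two-layer network, within error $1/3$.

\end{document}
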